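\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbf E}
\newcommand{\RJS}{\mathrm{RJS}}
\newcommand{\Rep}{\mathrm{Rep}_\omega}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\underline v}

\title{Recursive Joint Simulation on a Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AI agents that cannot tell a simulation from reality can be given reasons to cooperate in a one-shot game.
Kovarik, Oesterheld and Conitzer showed that recursive joint simulation reproduces the infinitely repeated game, provided that the recursion has no maximum depth.
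Under a hard limit, their device yields a finitely repeated game, and cooperation can unravel.
We remove the need for unbounded depth by letting the device show each agent a private message, tailored to the desired outcome, in place of the full list of sub-simulations.
For every finite game, we determine which outcomes such devices sustain in exact Nash equilibrium, show that each of these can be sustained under a hard limit, and find the smallest limit up to an additive constant that depends only on the game.
In particular, each equilibrium outcome of the discounted infinitely repeated game is attainable at some bounded depth.
In a fixed game, an outcome that gives every player at least $\eps$ more than their maxmin value needs $O(1/\eps)$ simulations.
This falls to $O(\log(1/\eps))$ if no player's maxmin value is their worst payoff, and to $O(1)$ if every player has an action that none of their maxmin strategies uses.
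Analogous upper bounds hold above the minmax values when all agents must see the same display.
\end{abstract}

\section{Introduction}\label{sec:intro}

An AI agent can be copied, and the copy can be placed in a situation that it cannot distinguish from the real one.
An agent that knows this has a reason to behave well even in a one-off encounter, since its present choice may be a test whose result determines how it is treated in reality.
Tests take time and computation, however.
Anyone who builds a system on this idea will have to fix the largest number of simulations that the system may run.
In this paper, we ask what can be achieved within such a budget.

Our starting point is the recursive joint simulation of \citet{KOC}.
There, the agents watch a simulation of their own interaction before acting, the simulated agents do likewise, and each further level is run with probability $p$.
The main theorem of that work states that the resulting game is strategically equivalent to the infinitely repeated game with discount factor $p$.
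All equilibria of the repeated game, including those of the folk theorem, thus become available in a single encounter.

To see what a budget does to this result, take the Prisoner's Dilemma in which mutual cooperation pays $3$, mutual defection pays $1$, and a lone defector gets $5$ while the other player gets $0$.
The obvious approach is to cut the recursion off at depth $n$.
But an agent that sees $n$ sub-simulations then knows that it is real, so it defects, and cooperation unravels from there.

Suppose instead that the device controls what appears on each agent's screen.
It runs a single simulation, in which both screens read ``cooperate''.
Each real agent's screen then shows the action taken by the \emph{other} agent in that simulation.
If the opponent does what its screen says, an agent that defects with probability $q$ on reading ``cooperate'' earns
\[
 (1-q)(3+2q)+q\cdot q=3-q-q^2 .
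\]
So following the screen is an equilibrium.
The screen hides the depth from the agent, and it also hides the fact that the agent has been caught.
An occasional defector therefore usually cooperates with its punisher and gets $0$, which is less than it could have guaranteed itself.

In a general game, a deviator can avoid such traps by using only maxmin strategies.
The relevant question is then how well it can imitate obedience while doing so.
We measure this by a number $\theta_i\in[0,1]$ for each player $i$.
Our main result (Theorem~\ref{thm:main}) covers every finite game and every distribution over its action profiles.
It says whether some device with private screens sustains that distribution in equilibrium, and it gives the least sufficient budget up to an additive constant depending only on the game.
As a player's payoff approaches their maxmin value, the cost of disciplining them stays bounded if $\theta_i=0$.
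It can grow logarithmically in the inverse distance if $0<\theta_i<1$, and linearly if $\theta_i=1$.

It follows that unbounded recursion is not needed for any equilibrium outcome of the infinitely repeated game.
The saving can also be large.
In Example~\ref{ex:gap}, the original device needs at least $1/\eps-1$ simulations on average, while the optimal device never uses more than $\log_2(1/\eps)+O(1)$.
In exchange, our devices depend on the game and on the target outcome, and they reproduce equilibrium outcomes, not the payoffs of all strategy profiles.

\subsection*{Outline}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:background} fixes notation.
Section~\ref{sec:main} defines the devices and presents the main theorem with its consequences.
Section~\ref{sec:inside} shows that our equilibria remain optimal for an agent who reasons from within the game.
Section~\ref{sec:objections} considers two objections, and Section~\ref{sec:conclusion} concludes.
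Appendix~\ref{app:public} treats devices with a single shared screen.
Appendix~\ref{app:proofs} gives complete proofs of the two lemmas behind the main theorem.

\section{Related work}\label{sec:related}

The closest work is that of \citet{KOC}, whose device is one of those considered here.
They also study depth-dependent simulation probabilities and observe that a hard limit leads to a finitely repeated game.
This still permits cooperation in some games \citep{BK}, but not in the Prisoner's Dilemma.

A second line of work lets the agents run the simulations themselves, within the framework of program equilibrium \citep{Tennenholtz}.
\citet{Oesterheld} makes mutual simulation halt by stopping with a small probability at each step.
\citet{COC} extend this idea to many players, prove a folk theorem under shared randomness, and study the limits of the approach without it.
Their programs need no trusted device, which is an advantage over ours.
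However, their depth is again geometrically distributed and has no upper bound.

\citet{CGP} study a principal who tests a possibly misaligned agent with imperfect recall before deploying it.
They show that enough tests screen or discipline the agent arbitrarily well.
The trade-off between cheating and passing the tests, also worked out by \citet[Section 3.1.3]{Testing}, underlies our constructions, and our case $\theta_i=1$ is a many-action version of that calculation.
The latter paper also suggests extending sequential information design \citep[e.g.,][]{DE} to imperfect recall.
Our theorem can be read as such an extension for simultaneous moves and commonly known payoffs.

The idea that ignorance of one's position can prevent unravelling is due to earlier authors as well.
\citet{Nishihara} and \citet{GM} use it in social dilemmas where distinct players move in an unknown order.
\citet{Neyman} obtains an approximate folk theorem when the length of a repeated game is not common knowledge, and \citet{Deposits} restore finite-horizon cooperation through refundable deposits.
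Our devices use no payments and have a commonly known depth.

Finally, private recommendations come from correlated equilibrium \citep{Aumann}, which is the case of budget zero.
Intermediaries that act on the players' behalf can enforce much more \citep{MT,SW}, whereas ours only send messages.
Given these precedents, it is natural to expect that many tests enforce any strictly individually rational outcome.
Our contribution is the exact set of outcomes, including its boundary, together with matching upper and lower bounds on the number of simulations for each outcome.

\section{Background}\label{sec:background}

\subsection{Normal-Form Games}

Throughout, $\G=(\A,u)$ is a game with $N$ players, a finite set $\A=\A_1\times\dots\times\A_N$ of action profiles, and utilities $u_i:\A\to\mathbb R$, extended to distributions by taking expectations.
An \textbf{outcome} is a distribution $\mu\in\Delta(\A)$.
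When discussing player $i$, we write a profile as $(a,c)$ with $a\in\A_i$ and $c\in\A_{-i}$.
The \textbf{maxmin} and \textbf{minmax} values are
\[
 \mm_i=\max_{x\in\Delta(\A_i)}\min_{c}u_i(x,c),
 \qquad
 \bar v_i=\min_{y\in\prod_{j\ne i}\Delta(\A_j)}\max_a u_i(a,y).
\]
We have $\mm_i\le\bar v_i$, with equality for two players.
We write $X_i$ for the set of maxmin strategies of $i$.

We use two forms of strict complementarity in linear programming.

\begin{proposition}[\citealp{GT}]\label{prop:GT}\leavevmode
\begin{enumerate}
\item[(a)] There are $x^\circ\in X_i$ and $y^\circ\in\Delta(\A_{-i})$ with $u_i(a,y^\circ)\le\mm_i$ for all $a$, such that $x^\circ(a)>0$ exactly when $u_i(a,y^\circ)=\mm_i$, and $y^\circ(c)>0$ exactly when $u_i(x^\circ,c)=\mm_i$.
\item[(b)] Let $F,F_1,\dots,F_m$ be affine functions on a polytope $P$. Suppose that the constraints $F_j\ge0$ are feasible on $P$, and let $F^*$ be the maximum of $F$ subject to them. Then there are $\lambda_j\ge0$ with $F+\sum_j\lambda_jF_j\le F^*$ on all of $P$, such that $\lambda_j>0$ whenever $F_j$ vanishes at every constrained maximiser.
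\end{enumerate}
\end{proposition}

\subsection{Repeated Games and Recursive Joint Simulation}

For $p\in[0,1)$, let $\Rep(\G,p)$ be the infinite repetition of $\G$ with observed actions, in which round $t\ge0$ has weight $(1-p)p^t$.
The outcome of a strategy profile is the average, with these weights, of the distributions of play in the individual rounds.

In the game $\RJS(\G,p)$, there are $t$ nested simulations with probability $(1-p)p^t$.
The agents at each level see the action profiles of all deeper levels and nothing else, and only the top level is paid.
The expected number of simulations is $p/(1-p)$.

\begin{proposition}[\citealp{KOC}, Theorem 1]\label{prop:KOC}
Every strategy profile has the same expected utilities in $\RJS(\G,p)$ and in $\Rep(\G,p)$.
\end{proposition}

Applying this also to utilities that are indicators of single profiles shows that the two games have the same Nash equilibrium outcomes.

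\section{Simulation Devices and Their Optimal Budget}\label{sec:main}

We number the levels in the order in which their agents act, so level $0$ is the deepest.
A \textbf{device} has a countable message set $M_i$ for each player and proceeds through levels $t=0,1,\dots$ as follows.
\begin{itemize}
\item[(i)] Using the record of all deeper levels and its own randomness, it decides whether level $t$ is real or simulated, and it chooses a message for each player.
\item[(ii)] Each player $i$ sees only their own message and draws an action according to their strategy $\pi_i:M_i\to\Delta(\A_i)$, using fresh randomness.
\item[(iii)] If the level is real, its actions determine the payoffs and the process ends.
\end{itemize}
The index $T$ of the real level is the number of simulations.
We require $T$ to be almost surely finite under every strategy profile.
The device has \textbf{budget} $n$ if $T\le n$ always.
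It \textbf{sustains} $\mu$ if $\mu$ is the distribution of the real actions in some Nash equilibrium.\footnote{A deviator gains nothing from randomness shared between their copies, since this amounts to a lottery over the strategies in (ii).}
Let $B(\mu)$ be the least budget of a device that sustains $\mu$, with $B(\mu)=\infty$ if there is none.

The game $\RJS(\G,p)$ arises from the device that makes each level real with probability $1-p$ and shows everyone all deeper action profiles.
The devices that we construct have a fixed depth, so they can be run by a recursive procedure with a counter that the agents do not see.

To state the result, we describe the ways in which a player can disobey a recommended action.
A \textbf{response} of player $i$ is a map $\phi:\A_i\to\Delta(\A_i)$, where $\phi(a'\mid a)$ is the probability of playing $a'$ in place of $a$.
The obedient response is denoted $\id$.
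For any signed measure $\nu$ on $\A$, put
\[
 U_i(\phi,\nu)=\sum_{(a,c)}\nu(a,c)\,\bigl[u_i(\phi(a),c)-\mm_i\bigr].
\]
Next, define
\[
 \theta_i=\min_{a\in\A_i}\ \max_{x\in X_i}\ x(a).
\]
We have $\theta_i=0$ exactly when some action is used by no maxmin strategy, which is the case whenever $i$ has a strictly dominated action.
We have $\theta_i=1$ exactly when every action is a maxmin strategy, that is, when $\mm_i=\min_{\A}u_i$.

A response is \textbf{safe} if $\phi(a)\in X_i$ for all $a$.
It is \textbf{stealthy} if it is safe and $\phi(a\mid a)\ge\theta_i$ for all $a$.
Stealthy responses exist by the definition of $\theta_i$.
With an outcome $\mu$ we associate the surpluses of obedient, safe and stealthy play:
\[
 \eps_i=u_i(\mu)-\mm_i,\qquad
 g_i=\max_{\phi\text{ safe}}U_i(\phi,\mu),\qquad
 h_i=\max_{\phi\text{ stealthy}}U_i(\phi,\mu).
\]
These can be computed by linear programming, and $0\le h_i\le g_i$.
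We call $\mu$ \textbf{admissible} if, for every $i$,
\[
 \eps_i\ge0,\quad\text{with strict inequality whenever }\theta_i>0\text{ and }g_i>0 .
\]
For admissible $\mu$, the following numbers are finite (we use $0^0=1$ and $0/0=0$):
\[
 \beta_i(\mu)=
 \begin{cases}
 \min\Bigl\{n\in\mathbb Z_{\ge0}:\ \theta_i^{\,n}\Bigl(h_i+\dfrac{g_i}{n+1}\Bigr)\le\eps_i\Bigr\} & \text{if }\theta_i<1,\\[2ex]
 g_i/\eps_i & \text{if }\theta_i=1.
 \end{cases}
\]

\begin{theorem}[Sustainable outcomes and their optimal budget]\label{thm:main}
For every finite game $\G$ and every outcome $\mu$, the following are equivalent:
\begin{enumerate}
\item[(a)] some device, possibly of unbounded depth, sustains $\mu$;
\item[(b)] some device with a finite budget sustains $\mu$;
\item[(c)] $\mu$ is admissible.
\end{enumerate}
Moreover, there is a constant $C$, depending only on $\G$, such that every admissible $\mu$ satisfies
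\[
 \bigl|\,B(\mu)-\max_i\beta_i(\mu)\,\bigr|\le C .
\]
\end{theorem}

\begin{proof}
Clearly (b) implies (a).
Lemma~\ref{lem:lower} below shows that (a) implies (c) and gives the lower bound on $B(\mu)$.
Lemma~\ref{lem:upper} shows that (c) implies (b) and gives the upper bound.
\end{proof}

\begin{lemma}\label{lem:lower}
Every outcome $\mu$ sustained by a device is admissible.
If the device has budget $n$, then $\beta_i(\mu)\le n+C$ for all $i$, where $C$ depends only on $\G$.
\end{lemma}

\begin{proof}[Proof sketch]
A player can pass each of their equilibrium actions through a safe response.
They then get at least $\mm_i$ however the device reacts.
If the response is stealthy, it leaves all $n$ simulations unchanged with probability at least $\theta_i^n$, which gives $\eps_i\ge\theta_i^nh_i$.
Mixing in the best safe response with weight $1/(n+1)$ lowers this probability only by a constant factor and accounts for the term involving $g_i$.
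\end{proof}

\begin{lemma}\label{lem:upper}
Every admissible $\mu$ is sustained by a device with budget at most $\max_i\beta_i(\mu)+C$, where $C$ depends only on $\G$.
Its messages are recommended actions, every action is recommended in at least one simulation, and the equilibrium is for everyone to obey.
\end{lemma}

\begin{proof}[Proof sketch]
The device tests all players in parallel and draws the real recommendations from $\mu$ if nobody disobeys.
The hard case is $0<\theta_i<1$.
Here no real recommendation hurts all deviators, and one that hurts a nearly obedient deviator may reward a safe one.
We therefore set a trap only after records with very few failures, which a safe deviator rarely produces.

This leaves a small gain for the deviator, which is still too much if $\eps_i=0$.
To remove it, the device treats the observed actions as an unbiased estimate of the deviator's response and shifts the real recommendations by an affine function of that estimate.
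The shift cancels part of the deviator's gain exactly, for all responses at once.
With $r$ tests beyond a fixed number, what remains is of order $\theta_i^r(h_i+g_i/r)$.
\end{proof}

The first consequence is that the transfer of equilibrium outcomes in Proposition~\ref{prop:KOC} does not require unbounded depth.

\begin{corollary}[Infinitely repeated games at bounded depth]\label{cor:transfer}
For every $p\in[0,1)$, every Nash equilibrium outcome of $\Rep(\G,p)$ is sustained by a device with a finite budget.
If $\theta_i=0$ for all $i$, a single budget suffices for all $p$ and all equilibria.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:KOC}, the outcome satisfies part (a) of Theorem~\ref{thm:main}.
If $\theta_i=0$, then $\beta_i\le1$.
\end{proof}

Since $g_i$ and $h_i$ are bounded in terms of $\G$, the theorem also gives the following.

\begin{corollary}[Folk theorem with a hard budget]\label{cor:folk}
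For every $\G$ there is a constant $C$ such that, whenever $0<\eps\le1$ and $u_i(\mu)\ge\mm_i+\eps$ for all $i$,
\[
 B(\mu)\le
 \begin{cases}
 C & \text{if }\theta_i=0\text{ for all }i,\\
 C\log(2/\eps) & \text{if }\theta_i<1\text{ for all }i,\\
 C/\eps & \text{in every game.}
 \end{cases}
\]
The first bound also holds for $\eps=0$.
\end{corollary}

\begin{example}[An exponential saving]\label{ex:gap}
Consider the game
\[
\begin{array}{c|ccc}
 & \mathsf L & \mathsf M & \mathsf R\\\hline
\mathsf U & 1,-1 & -1,1 & 2,1\\
\mathsf D & -1,-1 & 1,0 & 2,0
\end{array}
\]
in which all maxmin and minmax values are $0$.
For $0<\eps\le1$, let $\mu$ put mass $(1+\eps)/3$ on $(\mathsf U,\mathsf R)$ and the rest on $(\mathsf U,\mathsf M)$.
This is the only outcome with payoffs $(\eps,1)$.
Player 1's unique maxmin strategy is uniform, so $\theta_1=1/2$ and $g_1=h_1=2(1+\eps)/3$.
Since $\mathsf L$ is strictly dominated, $\theta_2=0$.
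Hence
\[
 B(\mu)=\log_2(1/\eps)+O(1).
\]
Now suppose that $\mu$ is an equilibrium outcome of $\RJS(\G,p)$.
Player 2 then avoids $\mathsf L$ at the empty history.
By playing $\mathsf D$ there and mixing uniformly elsewhere, player 1 gets at least $1-p$.
So $1-p\le\eps$, and the expected number of simulations is at least $1/\eps-1$.

The order $1/\eps$ in Corollary~\ref{cor:folk} is attained as well.
Change player 1's rows to $(0,0,2)$ and $(0,1,2)$, and put mass $\eps/2$ on $(\mathsf U,\mathsf R)$ and the rest on $(\mathsf U,\mathsf M)$.
Then $\theta_1=1$, $\eps_1=\eps$ and $g_1=1+\eps/2$, so $B(\mu)=1/\eps+O(1)$.
\end{example}

\section{The Inside Perspective: Why the Threats Are Credible}\label{sec:inside}

A Nash equilibrium can rest on threats that nobody would want to carry out.
In our equilibria, however, an agent who is told to punish has received a message that also occurs in an ordinary test.

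To make this precise, consider an agent who has just read a message $m$.
Under \textbf{generalised thirding}, their credence in being at level $t$ is proportional to the equilibrium probability that they are shown $m$ at level $t$.
They evaluate an action by its effect on the real payoff, holding fixed the strategies of all other agents, including their own copies.

\begin{proposition}[Optimality from the inside]\label{prop:inside}
In the equilibria of Lemma~\ref{lem:upper}, each player receives each of their messages with probability one.
After every message, obeying is optimal under generalised thirding.
\end{proposition}

\begin{proof}
The first claim is part of the lemma.
The second is an instance of an argument of \citet{PR}.
Suppose that player $i$ answers $m$ by $a'$ with probability $\lambda$ and otherwise obeys.
Their payoff is a polynomial in $\lambda$, and its derivative at $0$ is
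\[
 \sum_t\Pr[\,i\text{ sees }m\text{ at level }t\,]\;\Delta_t ,
\]
where $\Delta_t$ is the conditional expected gain from playing $a'$ at level $t$ alone.
In equilibrium this derivative is at most $0$.
It is a positive multiple of the agent's expected gain from $a'$ under generalised thirding.
\end{proof}

\section{Two Objections to the Bounded Devices}\label{sec:objections}

\subsection{Does the device have too much power?}

The device of \citet{KOC} reports everything and knows nothing about the payoffs.
Ours is designed for a given game and outcome, sends private messages, and hides the depth.
The first feature is a real cost, because the players must agree on the target before the device is set up.
The second is not needed for a folk theorem above the minmax values, as Appendix~\ref{app:public} shows.

The third cannot be avoided in general.
Suppose that a device with a finite budget always reveals the level number to both players of the Prisoner's Dilemma.
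If an equilibrium involves any real cooperation, let $t$ be the largest level at which this has positive probability, and let $i$ be a player who cooperates there with positive probability.
Let $i$ switch to defecting at all levels from $t$ on.
This changes nothing when $T<t$ and is strictly profitable on the event $T=t$.
When $T>t$, it yields at least the payoff of mutual defection, which is what the equilibrium yields.
So the device sustains only mutual defection.

\subsection{Why not ask for full strategic equivalence?}

Proposition~\ref{prop:KOC} matches the payoffs of all strategy profiles, while Corollary~\ref{cor:transfer} concerns equilibrium outcomes.
The stronger property is in general impossible under a budget.
In the Prisoner's Dilemma of Section~\ref{sec:intro}, let player 1 defect with probability $q$ after every history, and let player 2 cooperate until player 1 first defects.
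In $\Rep(\G,1/2)$, player 1 gets $q+(3+q)/(1+q)$.
Under any device with a finite budget whose messages are histories, the same strategies give a payoff that is a polynomial in $q$.
These two functions cannot agree on $[0,1]$.

\section{Conclusion}\label{sec:conclusion}

Once a device can choose what its agents see, bounded and unbounded recursion sustain the same outcomes in every finite game.
These include all equilibrium outcomes of the infinitely repeated game.
Up to a constant depending on the game, the budget that an outcome needs is determined by deviators who use only maxmin strategies and hope to pass the tests by luck.

We have assumed that simulations are indistinguishable from reality and that obedient agents make no mistakes.
It would be useful to know how the budget changes when either assumption holds only approximately.
We have also not optimised the additive constant, which can be large, and we leave open the complexity of computing $B(\mu)$ exactly.

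\appendix

\section{A Single Shared Screen}\label{app:public}

Call a device \textbf{public} if all players always receive the same message, as they do in $\RJS(\G,p)$.
The following result attains every payoff vector in the folk theorem of \citet{KOC} with a public device and a hard budget.

\begin{proposition}[Folk theorem for public devices]\label{prop:public}
For every $\G$ there is a constant $C$ with the following property.
If $0<\eps\le1$ and $u_i(\mu)\ge\bar v_i+\eps$ for all $i$, then $\mu$ is sustained by a public device with budget at most
\begin{enumerate}
\item[(a)] $C/\eps$ in every game;
\item[(b)] $C\log(2/\eps)$ if $\bar v_i>\min_\A u_i$ for all $i$;
\item[(c)] $C$ if, for every $i$, there are a profile $y^i$ attaining $\bar v_i$ and an action $b_i$ with $u_i(b_i,y^i)<\bar v_i$. In this case, $\eps=0$ is also allowed.
\end{enumerate}
\end{proposition}

By Example~\ref{ex:gap}, the orders in (a) and (b) cannot be improved in general.

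\begin{proof}
Normalise so that $\bar v_i=0$ and $|u_i|\le1$ for every $i$, which affects only $C$.
In cases (a) and (b), choose any profile $y^i$ attaining $\bar v_i$ and any action $b_i$.
The messages are the profiles in $\A$ and $N$ further symbols $P_1,\dots,P_N$.
When a profile is shown, everyone is to play their part of it.
When $P_i$ is shown, player $i$ is to play $b_i$ and each $j\ne i$ is to play $y^i_j$.

The device runs $k$ batches of simulations, each of which shows every message once.
Player $i$ fails a batch by departing from their prescribed action at some message in $\A\cup\{P_i\}$.
If nobody fails, the real message is drawn from $\mu$.
If only $i$ fails, the real message is $P_i$, with one exception: in case (b), if $i$ fails exactly one batch, it is a profile that minimises $u_i$.
If several players fail, it is arbitrary.

Suppose that only $i$ deviates, passing each batch with probability $s=1-q$.
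Then $i$ disobeys each message in $\A\cup\{P_i\}$ with probability at most $q$, and gets at most $0$ when $P_i$ is real.
Write $v=u_i(\mu)$, and let $W$ be the deviator's payoff.

(a) We have $W\le(1-q)^k(v+2q)\le v\exp(-kq+2q/v)$, which is at most $v$ if $k\ge2/v$.

(b) Let $\gamma=-\min u_i>0$. Then $W\le s^k(v+2q)+kqs^{k-1}(2q-\gamma)$.
If $q\le\gamma/4$, this is at most $v+qs^{k-1}(2-k\gamma/2)$, and hence at most $v$ for $k\ge4/\gamma$.
Otherwise $s<s_0:=1-\gamma/4$, and $W\le s_0v+2(k+1)s_0^{k-1}$.
This is at most $v$ once $k$ exceeds a constant multiple of $\log(2/\eps)$.

(c) Let $\gamma=-u_i(b_i,y^i)>0$. The deviator gets at most $-\gamma s$ when $P_i$ is real.
Since $1-s^k\ge kqs^{k-1}$,
\[
 W\le s^k(v+2q)-(1-s^k)\gamma s\le v+qs^k(2-k\gamma),
\]
which is at most $v$ for $k\ge2/\gamma$.

In each case, we take $k$ large enough for all players. The budget is $k(|\A|+N)$.
\end{proof}

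\section{Proofs}\label{app:proofs}

When a player $i$ is fixed, we drop the index from $u$, $U$, $X$, $\theta$, $\eps$, $g$, $h$ and $\beta$.
We also normalise so that $\mm_i=0$ and $|u|\le1$.
This multiplies $\eps$, $g$ and $h$ by a common positive factor, so it changes neither admissibility nor $\beta$.
We write $\|\nu\|=\sum_{(a,c)}|\nu(a,c)|$, and $\delta_z$ for the point mass at $z$.
All constants depend only on $\G$.

\subsection{Proof of Lemma~\ref{lem:lower}}

Let $\pi$ be an equilibrium of some device, with outcome $\mu$, and fix $i$.
Let $(a^t,c^t)$ be the equilibrium actions at level $t$.
We claim that every safe $\phi$ with $\phi(a\mid a)\ge\zeta\ge0$ for all $a$ satisfies
\begin{equation}\label{eq:couple}
 \eps\ \ge\ \E_\pi\bigl[\zeta^T\,u(\phi(a^T),c^T)\bigr]\ \ge\ 0 .
\end{equation}
Consider the deviation that, on each message, draws an action $a$ from $\pi_i$ and then plays a draw from $\phi(a)$.
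Couple it with the equilibrium run by using the same randomness for everything other than $\phi$.
Let $F$ be the event that $\phi$ changes no simulated action.
On $F$, the two runs agree up to the final application of $\phi$.
Given the equilibrium run, $F$ has probability $\prod_{t<T}\phi(a^t\mid a^t)\ge\zeta^T$.
Given everything except the final application of $\phi$, the deviator's expected payoff has the form $u(\phi(a),c)$, which is nonnegative because $\phi$ is safe.
Discarding the complement of $F$ therefore bounds the deviation payoff from below by the middle term of \eqref{eq:couple}.
The deviation payoff is at most $\eps$, which proves the claim.

Let $\phi_g$ and $\phi_h$ attain the maxima that define $g$ and $h$.
By \eqref{eq:couple}, $\eps\ge0$.
If $\theta>0$ and $g>0$, take $\phi=(\phi_g+\phi_h)/2$ and $\zeta=\theta/2$.
The variable $u(\phi(a^T),c^T)$ is nonnegative with mean at least $g/2$, and $\zeta^T>0$ almost surely.
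Hence $\eps>0$.
This proves admissibility.

If the device has budget $n$, then \eqref{eq:couple} gives
\begin{equation}\label{eq:budget}
 \eps\ge\zeta^n\,U(\phi,\mu).
\end{equation}
For $\theta=0$ there is nothing to prove, since $\beta\le1$.

Let $0<\theta<1$.
Taking $\phi=\phi_h$ in \eqref{eq:budget} gives $\eps\ge\theta^nh$.
Next take $\phi=(1-\lambda)\phi_h+\lambda\phi_g$, with $\lambda=1/(n+1)$ and $\zeta=(1-\lambda)\theta$.
Since $(1-\lambda)^n\ge1/3$, this gives $3\eps\ge\theta^ng/(n+1)$.
Thus $\theta^n(h+g/(n+1))\le4\eps$.
It follows that $\beta\le n+j$ for any integer $j$ with $4\theta^j\le1$.

Let $\theta=1$, so that every response is safe.
Taking $\phi=(1-\lambda)\id+\lambda\phi_g$ gives
\[
 \eps\ge(1-\lambda)^n\bigl((1-\lambda)\eps+\lambda g\bigr)\qquad\text{for all }\lambda\in[0,1].
\]
Equality holds at $\lambda=0$, and differentiating there yields $g\le(n+1)\eps$.
So $\beta\le n+1$. \qed

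\subsection{Proof of Lemma~\ref{lem:upper}}

\paragraph{Reduction to one player.}
A \textbf{test plan} for $i$ has two parts.
The first is a possibly random list of recommendations in $\A_i$, which has a fixed length and contains every action.
The second is a rule that assigns a distribution $\nu\in\Delta(\A)$ to each record of recommendations and answers, with $\nu=\mu$ whenever all recommendations were obeyed.
For a response $\phi$, let
\[
 W(\phi)=\E\,U(\phi,\nu),
\]
where the answers are drawn independently according to $\phi$.
The plan is \textbf{deterring} if $W(\phi)\le\eps$ for all $\phi$.

Given a deterring plan for each player, the device runs the lists in parallel.
It pads the shorter lists with recommendations whose answers it ignores.
If exactly one player fails a test, it draws the real recommendations from that player's $\nu$, and otherwise it draws them from $\mu$.
Obedience by everyone yields $\mu$.
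A unilateral deviation of $i$ is a response $\phi$ and earns $W(\phi)\le\eps$.
So obedience is an equilibrium, and the budget is the length of the longest list.
It remains to find, for a fixed $i$, a deterring plan of length at most $\beta+C$.

\paragraph{Blocks.}
A \textbf{block} consists of one test of each action in $\A_i$.
Its result is a map $f:\A_i\to\A_i$, which we regard as a deterministic response.
Under $\phi$ we have $\E f=\phi$.
The block is passed, meaning that $f=\id$, with probability
\[
 s=\prod_a\phi(a\mid a).
\]
Put $q=1-s$.
Since $1-\phi(a\mid a)\le q$ for every $a$, every signed measure $\nu$ satisfies
\begin{equation}\label{eq:lip}
 |U(\phi,\nu)-U(\id,\nu)|\le2q\,\|\nu\| .
\end{equation}
Let $x^\circ$ and $y^\circ$ be as in Proposition~\ref{prop:GT}(a).

\paragraph{The case $\theta=0$.}
Some action $b$ has $x^\circ(b)=0$, so $\gamma:=-u(b,y^\circ)>0$.
Use $k=\lceil2/\gamma\rceil$ blocks, and let $\nu=\delta_b\times y^\circ$ after any failure.
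No action earns more than $0$ against $y^\circ$, so $U(\phi,\nu)\le-\gamma\,\phi(b\mid b)\le-\gamma s$.
By \eqref{eq:lip} and the inequality $1-s^k\ge kqs^{k-1}$,
\[
 W(\phi)\le s^k(\eps+2q)-(1-s^k)\gamma s\le\eps+qs^k(2-k\gamma)\le\eps .
\]

\paragraph{The case $\theta=1$.}
Let $d_a=\max_{a'}\sum_c\mu(a,c)\,[u(a',c)-u(a,c)]\ge0$.
All responses are safe, so $g=\eps+\sum_ad_a$.
If $\eps=0$, admissibility forces $d_a=0$ for all $a$.
Test each action $a$ exactly $n_a=\max\{1,\lceil d_a/\eps\rceil\}$ times, which makes at most $\beta+|\A_i|$ tests.
After any failure, recommend $y^\circ$ to the other players and a fixed action to $i$, so that $i$ gets at most $0$.
With $q_a=1-\phi(a\mid a)$ and $S=\sum_an_aq_a$, we get
\[
 W(\phi)\le\prod_a(1-q_a)^{n_a}\Bigl(\eps+\sum_aq_ad_a\Bigr)\le\eps\,(1+S)\exp(-S)\le\eps .
\]

\paragraph{The case $0<\theta<1$.}
We proceed in six steps.

\medskip\noindent\emph{Step 1: three classes of profiles.}
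Let $Z_0$ be the set of profiles $(a,c)$ such that $u(\phi(a),c)=0$ for all safe $\phi$.
Let $Z_1$ be the set of the remaining profiles for which this holds for all stealthy $\phi$, and let $Z_2$ contain all other profiles.
Write $\mu=\mu_0+\mu_1+\mu_2$ for the restrictions of $\mu$ to these sets, and put
\[
 \sigma=\|\mu_1+\mu_2\|,\qquad\sigma_2=\|\mu_2\| .
\]
For safe $\phi$, all the numbers $u(\phi(a),c)$ are nonnegative.
By averaging, we obtain one safe response for which they are positive throughout $Z_1\cup Z_2$, and one stealthy response for which they are positive throughout $Z_2$.
These responses do not depend on $\mu$.
Hence, for a constant $C_0$,
\begin{equation}\label{eq:mass}
 \sigma\le C_0\,g,\qquad\sigma_2\le C_0\,h .
\end{equation}

Every $x\in X$ satisfies $u(x,c)\ge0$ for all $c$ and $u(x,y^\circ)\le0$.
So $u(x,c)=0$ on the support of $y^\circ$.
Off that support, $u(x^\circ,c)>0$.
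Thus $Z_0=\A_i\times\operatorname{supp}y^\circ$.
Since $\theta>0$, each action $a$ is used by some $x\in X$, and $u(x,y^\circ)=0$ then forces $u(a,y^\circ)=0$.
Let $\rho$ be the product of the uniform distribution on $\A_i$ with $y^\circ$.
Then
\begin{equation}\label{eq:rho}
 \operatorname{supp}\rho=Z_0,\qquad U(\phi,\rho)=0\quad\text{for every response }\phi .
\end{equation}

\medskip\noindent\emph{Step 2: the trap.}
Let $\Theta$ be the set of actions that attain the minimum in the definition of $\theta$.
A \textbf{probe} is a test of an action drawn uniformly and independently from $\Theta$.
It is passed with probability
\[
 \xi=\xi(\phi)=\frac1{|\Theta|}\sum_{a\in\Theta}\phi(a\mid a),
\]
and $1-\xi\le q$.

Choose a safe $\hat\phi$ that maximises every $\hat\phi(a\mid a)$.
The maximum of $\xi$ over safe responses is $\xi(\hat\phi)=\theta$, and every maximiser $\phi$ has $\phi(a\mid a)=\theta$ on $\Theta$.
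Outside $\Theta$ we have $\hat\phi(a\mid a)>\theta$.
So for any maximiser $\phi$, the response $(1-\lambda)\hat\phi+\lambda\phi$ is stealthy for small $\lambda>0$.
It follows that $u(\phi(a),c)=0$ for every maximiser $\phi$ and every $(a,c)\in Z_0\cup Z_1$.

Apply Proposition~\ref{prop:GT}(b) to the polytope of all responses, the objective $\xi$, and the constraints $u(\phi(a),c)\ge0$.
The multipliers are positive on the nonempty set $Z_0\cup Z_1$.
Dividing them by their sum gives $\tau\in\Delta(\A)$ and a constant $\alpha>0$ such that
\begin{equation}\label{eq:tau}
 \operatorname{supp}\tau\supseteq Z_0\cup Z_1,\qquad U(\phi,\tau)\le\alpha\,(\theta-\xi)\quad\text{for every response }\phi .
\end{equation}

\medskip\noindent\emph{Step 3: two corrections.}
We define a signed measure $\eta$ on $Z_0$ and an affine function $\ell$ of the response.
If $u$ is not identically zero on $Z_0$, then by \eqref{eq:rho} its minimum over $Z_0$ is some $-\gamma<0$, attained at a profile $(a^*,c^*)$.
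In this case, put
\[
 \eta=-\delta_{(a^*,c^*)}/\gamma,\qquad\ell(\phi)=U(\phi,\eta).
\]
If $u$ vanishes on $Z_0$, put $\eta=0$ and $\ell(\phi)=(\xi-\theta)/(1-\theta)$.
In both cases, for a constant $C_1$ and every $\phi$,
\begin{equation}\label{eq:ell}
 \ell(\id)=1,\qquad 0\le1-\ell(\phi)\le C_1q,\qquad|\ell(\phi)-U(\phi,\eta)|\le\frac{|\xi-\theta|}{1-\theta}.
\end{equation}
In the first case, this uses \eqref{eq:lip} and the inclusion $\A_i\times\{c^*\}\subseteq Z_0$.

Let $L(\phi)=U(\phi,\mu_0)$ and $z=U(\id,\mu_1+\mu_2)$, so that $|z|\le\sigma$ and $L(\id)=\eps-z$.
For a block result $f$, define the signed measures
\[
 \kappa(f)=\ell(f)\,\mu_0-\bigl(L(f)-L(\id)\bigr)\eta,
 \qquad
 \chi(f)=\mathbf 1[f=\id]\,\mu_1-z\,\eta .
\]
They are supported on $Z_0$ and on $Z_0\cup Z_1$, respectively, and $\kappa(\id)=\mu_0$.
Since $\ell$ and $L$ are affine and $\E f=\phi$,
\begin{equation}\label{eq:cancel}
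 \E\,U(\phi,\kappa(f))=\ell(\phi)L(\phi)-\bigl(L(\phi)-L(\id)\bigr)U(\phi,\eta)=\ell(\phi)\,(\eps-z).
\end{equation}
The last equality holds in the first case because $U(\phi,\eta)=\ell(\phi)$.
It holds in the second case because $L$ is then identically zero.

Put $\vartheta=\theta/(1-\theta)$ and
\begin{align*}
 H&=s\,U(\phi,\mu_1+\mu_2)-z\,\ell(\phi),\\
 J&=\E\,U(\phi,\chi(f))=s\,U(\phi,\mu_1)-z\,U(\phi,\eta),\\
 Q&=\xi H-\vartheta(1-\xi)J .
\end{align*}
We claim that there is a constant $K\ge1$ such that, for all $f$ and $\phi$,
\begin{gather}
 \|\kappa(f)\|\le K,\qquad\|\chi(f)\|\le K\sigma,\label{eq:norms}\\
 Q\le K\sigma q,\label{eq:Q1}\\
 Q\le\xi\sigma_2+K\sigma\,|\xi-\theta| .\label{eq:Q2}
\end{gather}
The bounds \eqref{eq:norms} follow from the definitions, as does $|J|\le(1+\|\eta\|)\sigma$.
For \eqref{eq:Q1}, write
\[
 H=s\,\bigl(U(\phi,\mu_1+\mu_2)-z\bigr)+z\,(s-\ell(\phi)).
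\]
By \eqref{eq:lip} and \eqref{eq:ell}, $|H|\le(3+C_1)\sigma q$.
Together with the bound on $J$ and $1-\xi\le q$, this gives \eqref{eq:Q1}.
For \eqref{eq:Q2}, use the identity
\[
 Q=\xi\,(H-J)+\frac{\xi-\theta}{1-\theta}\,J
\]
and note that, by \eqref{eq:ell},
\[
 H-J=s\,U(\phi,\mu_2)-z\,\bigl(\ell(\phi)-U(\phi,\eta)\bigr)\le\sigma_2+\sigma\,\frac{|\xi-\theta|}{1-\theta}.
\]

\medskip\noindent\emph{Step 4: the plan.}
Let $p_0$ be the smallest positive probability occurring in $\rho$ or $\tau$, and let $d=(1-\theta)/2$.
Fix constants $k\in\mathbb N$ and $M$ with
\[
 k\ge\max\Bigl\{\frac{4K}{p_0},\frac{8K}{\alpha d}\Bigr\},
 \qquad
 M\ge\max\Bigl\{1,\frac{\vartheta K}{p_0},\frac{K}{\alpha d}\Bigr\}.
\]
The plan consists of $k$ blocks and $r\ge4M$ probes, where $r$ is chosen in Step 6.
Put $\omega=\sigma_2/4+M\sigma/r$.
For a signed measure $\nu'$, let
\[
 \langle\nu'\rangle=\nu'+(1-\nu'(\A))\,\rho .
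\]
This has total mass one, and $U(\phi,\langle\nu'\rangle)=U(\phi,\nu')$ by \eqref{eq:rho}.
The distribution $\nu$ is chosen by the following mutually exclusive rules.
\begin{itemize}
\item[(R0)] If all tests are passed, $\nu=\mu$.
\item[(R1)] If all probes are passed and exactly one block is failed, with result $f$, then
\[\nu=\bigl\langle\kappa(f)/k+(\sigma/4)\,\tau\bigr\rangle.\]
\item[(R2)] If exactly one probe is failed, the first $k-1$ blocks are passed, and the last block has result $f$ (possibly $\id$), then
\[\nu=\bigl\langle\omega\,\tau-(\vartheta/r)\,\chi(f)\bigr\rangle.\]
\item[(R3)] In all other cases, $\nu=\rho$.
\end{itemize}

We check that these are probability distributions.
In (R1), the measure inside the brackets has mass at most $K/k+1/4\le1/2$.
So the added multiple of $\rho$ puts at least $p_0/2$ on each profile in $Z_0$.
This covers the negative part of $\kappa(f)/k$, whose norm is at most $p_0/4$.
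In (R2), the measure $\omega\tau$ puts at least $M\sigma p_0/r\ge\vartheta K\sigma/r$ on each profile in $Z_0\cup Z_1$.
By \eqref{eq:norms}, the measure inside the brackets is therefore nonnegative.
Its mass is at most $1/4+2M/r\le1$.

\medskip\noindent\emph{Step 5: the deviator's payoff.}
Let $P(f)$ be the probability of the block result $f$ under $\phi$.
Rule (R0) applies with probability $\xi^rs^k$.
Rule (R1) applies with a given $f\ne\id$ with probability $\xi^r\,k\,s^{k-1}P(f)$.
Rule (R2) applies with a given $f$ with probability $r\,\xi^{r-1}(1-\xi)\,s^{k-1}P(f)$.
Rule (R3) contributes nothing to $W(\phi)$.

Since $P(\id)=s$ and $\kappa(\id)=\mu_0$, rule (R0) and the $\kappa$-term of (R1) together contribute
\[
 \xi^rs^{k-1}\bigl[\E\,U(\phi,\kappa(f))+s\,U(\phi,\mu_1+\mu_2)\bigr]=\xi^rs^{k-1}\bigl[\ell(\phi)\,\eps+H\bigr],
\]
where we used \eqref{eq:cancel}.
The $\chi$-term of (R2) contributes $-\xi^{r-1}s^{k-1}\vartheta(1-\xi)J$.
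The two $\tau$-terms contribute $\xi^{r-1}s^{k-1}\Lambda\,U(\phi,\tau)$, where
\[
 \Lambda=\tfrac14k\sigma q\,\xi+(1-\xi)\bigl(\tfrac14r\sigma_2+M\sigma\bigr)\ge0 .
\]
We add these and use $\ell\le1$, $\eps\ge0$ and \eqref{eq:tau} to obtain
\begin{equation}\label{eq:W}
 W(\phi)\le\xi\,\eps+\xi^{r-1}\max\{R,0\},\qquad\text{where }R=Q+\alpha(\theta-\xi)\Lambda .
\end{equation}

\medskip\noindent\emph{Step 6: the three ranges of $\xi$.}
Suppose first that $\xi\ge1-d$.
Then $\xi-\theta\ge d$ and $\xi\ge1/2$, so \eqref{eq:Q1} gives
\[
 R\le K\sigma q-\alpha d\,k\sigma q/8\le0 .
\]
Hence $W(\phi)\le\eps$.

Suppose next that $\theta\le\xi<1-d$.
Then $\Lambda\ge d\,(r\sigma_2/4+M\sigma)$.
By \eqref{eq:Q2} and $\alpha dM\ge K$,
\[
 R\le\sigma_2\bigl(\xi-\alpha d\,r(\xi-\theta)/4\bigr).
\]
This can be positive only if $\xi\le\theta+4/(\alpha dr)$.
Therefore
\[
 \xi^{r-1}\max\{R,0\}\le\sigma_2\Bigl(\theta+\frac4{\alpha dr}\Bigr)^{r}\le\sigma_2\,\theta^r\exp\Bigl(\frac4{\alpha d\theta}\Bigr).
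\]

Suppose finally that $\xi<\theta$.
Then $r\,\xi^{r-1}(\theta-\xi)\le\theta^r-\xi^r\le\theta^r$.
We also have $\Lambda\le k\sigma/4+r\sigma_2/4+M\sigma$.
By \eqref{eq:Q2},
\begin{align*}
 \xi^{r-1}\max\{R,0\}
 &\le\xi^r\sigma_2+\xi^{r-1}(\theta-\xi)(K\sigma+\alpha\Lambda)\\
 &\le\theta^r\Bigl[\Bigl(1+\frac\alpha4\Bigr)\sigma_2+\Bigl(K+\frac{\alpha k}4+\alpha M\Bigr)\frac\sigma r\Bigr].
\end{align*}

In the last two ranges, \eqref{eq:mass} and \eqref{eq:W} thus give
\[
 W(\phi)\le(1-d)\,\eps+C_2\,\theta^r\Bigl(h+\frac gr\Bigr)
\]
for a constant $C_2$ that does not depend on $\mu$, $\phi$ or $r$.
Fix an integer $r_0\ge4M$ with $C_2\theta^{r_0}\le d$, and set $r=\beta+r_0$.
Since $r\ge\beta+1$, the definition of $\beta$ gives
\[
 C_2\,\theta^r\Bigl(h+\frac gr\Bigr)\le d\;\theta^\beta\Bigl(h+\frac g{\beta+1}\Bigr)\le d\,\eps .
\]
So $W(\phi)\le\eps$ for every $\phi$.
The plan is deterring and has length $\beta+r_0+k|\A_i|$, which completes the proof. \qed

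\end{document}
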